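# Sharp Limits on the Identifiability of Subgroup Causal Effects with a Nonignorable Missing Covariate

Claude

*Autonomous unpublished manuscript*

**Summary.** When the covariate that defines the subgroups is missing not at random, subgroup causal effects are commonly identified by restricting the missing data mechanism. We determine exactly how many restrictions are needed. We consider two arms, $J$ subgroups, an outcome with $K$ values, positive cell probabilities, and any real-analytic model that constrains only the $2JK$ response probabilities. Under complete randomization, the largest model that identifies all subgroup mean differences has $\max(2J,\,J+2K-1)$ parameters. The largest model that identifies all their signs has $\max(3J,\,2J+2K-2)$. We also find the exact number for every analytic effect measure that compares two means, and for observational studies. Apart from an explicit family of ratio measures, a model that identifies all subgroup effects also identifies the whole subgroup outcome distributions, locally and almost everywhere.

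## 1. Introduction

Randomization identifies the average effect of a treatment, but not its effects in subgroups defined by a nonignorably missing covariate, and the available bounds can be very wide [1]. Ding and Geng [2] obtained point identification from assumptions on the missing data mechanism alone. In particular, they showed that subgroup effects are identifiable if missingness is independent of the outcome given the treatment and the covariate. With a binary outcome and complete randomization, it may instead be independent of the treatment given the covariate and the outcome. Later work extended the first assumption [3, 4] and combined the second with parametric models [5].

These results leave open how much weaker the assumptions could be. Necessary and sufficient conditions are known within graphical models, for the full law under missingness [6] and for odds ratios under selection [7]. They do not cover restrictions other than conditional independence. Counting observed frequencies does not settle the question either, because subgroup effects can be identifiable when the joint distribution is not [2, 4].

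We answer the question for all analytic models of the mechanism, with two arms and categorical variables. We prove lower bounds on the number of restrictions needed to identify all subgroup effects, or all their signs, and we give a model attaining each bound. For risk differences with a binary outcome and at least three subgroups, the two mechanisms above already have as many parameters as any model can have. Risk ratios, odds ratios and signs allow exactly one more parameter per subgroup.

Section 2 gives the notation and Section 3 the mechanisms that attain the bounds. Section 4 states the results, Section 5 applies them to the setting of a clinical trial, and Section 6 discusses their scope. The proofs are in the Supporting Materials.

## 2. Notation and Assumptions

Let $T\in\{0,1\}$ be the treatment and $X\in\{1,\dots,J\}$ the covariate. The outcome $Y$ takes values in a set $\mathcal Y$ of $K$ numbers, coded so that the smallest is 0 and the largest is 1. Throughout, $J,K\ge2$. Let $M=1$ if $X$ is missing and $M=0$ otherwise, and let $Y(t)$ and $M(t)$ be the potential values. The first three assumptions are those of [2].

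**Assumption 1.** (SUTVA) $Y=Y(T)$ and $M=M(T)$.

**Assumption 2.** (Latent ignorability) $T\perp\!\!\!\perp\{Y(1),Y(0),M(1),M(0)\}\mid X$.

**Assumption 3.** (Complete randomization) $T\perp\!\!\!\perp\{Y(1),Y(0),M(1),M(0),X\}$.

Define
$$p_{txy}=P(X=x,Y=y\mid T=t),\qquad s_{txy}=P(M=0\mid T=t,X=x,Y=y).$$

**Assumption 4.** (Positivity) $0<P(T=1)<1$, $p_{txy}>0$ and $0<s_{txy}<1$ for all $t,x,y$.

Assumptions 1 and 4 are always in force. Besides $P(T=1)$, the observed distribution consists of $q_{txy}=p_{txy}s_{txy}$ and $p_{t+y}$, where "+" denotes summation. Assumption 2 places no constraint on $p$. Assumption 3 adds exactly the constraints $p_{1x+}=p_{0x+}$.

Let $\mu_{tx}=E\{Y(t)\mid X=x\}=\sum_y y\,p_{txy}/p_{tx+}$. The subgroup effects are
$$CE_x=\mathcal D(\mu_{1x},\mu_{0x}),\qquad CE=(CE_1,\dots,CE_J).$$
As in [2], the measure $\mathcal D$ has the sign of $\mu_1-\mu_0$ and satisfies
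$$c_1=\partial\mathcal D/\partial\mu_1>0,\qquad c_0=-\partial\mathcal D/\partial\mu_0>0.$$
We also assume that $\mathcal D$ is analytic on $(0,1)^2$.

The following measures play a special role:
$$\mathcal D_\lambda=\lambda\log\frac{\mu_1}{\mu_0}-(1-\lambda)\log\frac{1-\mu_1}{1-\mu_0},\qquad 0\le\lambda\le1.$$
The values $\lambda=1$, $1/2$ and $0$ correspond to the risk ratio, the odds ratio and the survival ratio.

**Definition 1.** The measure $\mathcal D$ is *exceptional* if it is an increasing function of $\mathcal D_\lambda$ for some $\lambda$ in the following table.

| | Assumption 2 | Assumption 3 |
|---|---|---|
| $K=2$ | $\lambda=1/2$ | $0\le\lambda\le1$ |
| $K\ge3$ | none | $\lambda\in\{0,1\}$ |

The difference $\mu_1-\mu_0$ is never exceptional.

## 3. Missing Data Mechanisms

**Definition 2.** A *model with $d$ parameters* is a connected $d$-dimensional real-analytic submanifold $\mathcal S$ of $(0,1)^{2JK}$. It asserts that $s\in\mathcal S$, and it does not restrict $p$.

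Such a model imposes $2JK-d$ restrictions. Examples are conditional independence models for $M$, and logistic or probit models with any interactions and offsets.

**Definition 3.** A function of $p$ is *identifiable* if it has the same value at any two points $(p,s)$ with the same observed distribution. It is *locally identifiable* at $(p,s)$ if all nearby points with the same observed distribution give the same value as $(p,s)$. It is *weakly identifiable* if it is locally identifiable on a set of positive measure.

A model has a *sign reversal* if two points with the same observed distribution give $CE_x>0$ and $CE_x<0$ for some $x$.

The first three mechanisms of [2] are:

- $M_1$: $s_{txy}=a_{ty}$, with $d=2K$.
- $M_2$: $s_{txy}=a_{tx}$, with $d=2J$.
- $M_3$: $s_{txy}=a_{xy}$, with $d=JK$.

Their $M_4$ is an additive logistic model and their $M_5$ is unrestricted. We add four mechanisms, in which $\zeta$ is a fixed element of $\{0,1\}$.

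- $M_6$: $s_{0xy}=a_y$ and $\operatorname{logit}s_{1xy}=\alpha_y+\beta_x$, with $d=J+2K-1$.
- $M_7(\lambda)$, for $K=2$: $(s_{1x1}/s_{0x1})^{\lambda}=(s_{1x0}/s_{0x0})^{1-\lambda}$, with $d=3J$.
- $M_8(\zeta)$: $s_{txy}=a_x$ for $y\neq\zeta$ and $s_{tx\zeta}$ is unrestricted, with $d=3J$.
- $M_9(\zeta)$: $s_{txy}=a_{ty}$ for $y\neq\zeta$ and $s_{tx\zeta}$ is unrestricted, with $d=2J+2K-2$.

These constructions draw on known ideas. Mechanism $M_6$ is the additive nonignorable model [8], with the control arm as the refreshment sample. Mechanism $M_7(1/2)$ is the classical condition under which selection preserves an odds ratio [9]. Mechanism $M_7(1)$ underlies case-only analysis of randomized trials [10]. Our main contribution is to prove that no model has more parameters than the best of these.

## 4. Identifiability of Causal Effects

We first ask when a model can identify the effects without identifying the distributions that they compare.

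**Theorem 1.** Under either Assumption 2 or Assumption 3,

(1) if $\mathcal D$ is not exceptional and $CE$ is weakly identifiable in a model, then all probabilities $P\{Y(t)=y\mid X=x\}$ are locally identifiable at almost every $(p,s)$; and

(2) if $\mathcal D$ is exceptional, then in some model $CE$ is identifiable but the vector of these probabilities is not weakly identifiable.

Under Assumption 2 the only exception is the odds ratio, in line with Edwards' characterization of it by invariance [11]. With a binary outcome, randomization enlarges this single exception to a one-parameter family. The family does not contain the risk difference.

**Theorem 2.** For each target and assumption in Table 1, some model with the stated number of parameters identifies the target. In every model with more parameters, the target is not even weakly identifiable.

*Table 1. Largest number of parameters in the missing data mechanism.*

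| Target | Assumption 2 | Assumption 3 |
|---|---|---|
| Joint distribution $p$ | $2K$ | $J+2K-1$ |
| $CE$, with $\mathcal D$ not exceptional | $\max(2J,2K)$ | $\max(2J,\,J+2K-1)$ |
| $CE$, with $\mathcal D$ exceptional | $3J$ (only for $K=2$) | $\max(3J,\,2J+2K-2)$ |

The first row is the usual count of degrees of freedom and is shown for comparison. For measures that are not exceptional, $M_2$ attains the bound under randomization whenever $J\ge2K-1$. So does $M_3$ when $K=2$ and $J\ge3$. When $J,K\ge3$, mechanism $M_3$ exceeds the bound. Thus, for $J\ge3$, the binary outcome in Theorem 3(2) of [2] cannot be dispensed with.

Choosing a treatment for each subgroup requires only the signs of the effects. This weaker goal allows no more parameters than the most favorable effect measure does.

**Theorem 3.** (1) Under Assumption 3, every model with more than $\max(3J,\,2J+2K-2)$ parameters has a sign reversal.

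(2) Under Assumption 2, the same holds with the bound $3J$ if $K=2$, and $\max(2J,2K)$ if $K\ge3$.

(3) Each bound is attained by a model that identifies the signs of all $CE_x$.

In a model with a sign reversal, any rule for choosing the better treatment in the affected subgroup errs with probability at least $1/2$ at one of two points, whatever the sample size. Under randomization with $J\ge2K-1$, the signs need $2K-3$ restrictions per subgroup, and the whole outcome distributions need only $2K-2$.

In observational studies with many subgroups, the largest model is essentially unique.

**Corollary 1.** Under Assumption 2, let $J>K$ and let $\mathcal D$ not be exceptional. If $CE$ is weakly identifiable in a model with $2J$ parameters, then every $s$ in the model has the form $s_{txy}=a_{tx}s^*_{txy}$ for one fixed $s^*$.

That is, the model is contained in $M_2$ with a known multiplicative offset.

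## 5. Application to a Randomized Clinical Trial

The defibrillator trial analyzed in [1, 2] has $J=K=2$ and eight response probabilities. Each mechanism fitted in [2] has four parameters. By Theorems 2 and 3, the limit is five parameters for risk differences, and six for risk ratios, odds ratios or signs. Every seven-parameter model has a sign reversal.

Mechanism $M_2$, which was selected in [2], is contained in $M_7(1/2)$. The odds ratios therefore remain identifiable after two parameters are added, but the risk differences do not.

For a hypothetical example, take two subgroups of equal size whose treated and control risks are $(2/3,1/3)$ and $(1/3,1/9)$. Both odds ratios equal 4. In each subgroup let $q_{0x1}=0.01$ and let the other three $q_{txy}$ equal $0.04$. Then $s=q/p$ satisfies $M_7(1/2)$. Exchanging the risks of the two subgroups while keeping $q$ preserves the model and the observed distribution. It changes the risk differences from $(1/3,2/9)$ to $(2/9,1/3)$.

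The sensitivity analysis in [2] adds a term $\beta_Yy$ to $M_2$ on the logit scale. With $\beta_Y$ free, this model has $2J+1$ parameters. For a binary outcome and three or more subgroups, it therefore cannot identify the risk differences.

## 6. Discussion

The bounds concern assumptions on the missing data mechanism alone. Outcome models [5], auxiliary variables and follow-up samples supply other information and are not covered. The number of parameters measures flexibility, and a model that attains a bound need not be plausible in a given study.

Our results treat all $J$ subgroups simultaneously. The conclusion of Theorem 1(1) is local and allows a null set. Such a set is unavoidable: under $M_3$ with a binary outcome and no treatment effect in any subgroup, the effects are identified but the risks are not. We have not treated continuous variables or more than two arms.

## References

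1. Scharfstein D, Onicescu G, Goodman S, and Whitaker R. Analysis of subgroup effects in randomized trials when subgroup membership is missing: application to the second multicenter automatic defibrillator intervention trial. *Journal of the Royal Statistical Society: Series C* 2011; **60**:607-617.
2. Ding P and Geng Z. Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. *Statistics in Medicine* 2014; **33**:1121-1133.
3. Yang S, Wang L, and Ding P. Causal inference with confounders missing not at random. *Biometrika* 2019; **106**:875-888.
4. Zuo S, et al. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.
5. Sun J and Fu B. Identification and estimation of causal effects with confounders missing not at random. arXiv:2303.05878, 2023.
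6. Nabi R, Bhattacharya R, and Shpitser I. Full law identification in graphical models of missing data: completeness results. arXiv:2004.04872, 2020.
7. Bareinboim E and Pearl J. Controlling selection bias in causal inference. *Proceedings of Machine Learning Research* 2012; **22**:100-108.
8. Hirano K, Imbens GW, Ridder G, and Rubin DB. Combining panel data sets with attrition and refreshment samples. *Econometrica* 2001; **69**:1645-1659.
9. Kleinbaum DG, Morgenstern H, and Kupper LL. Selection bias in epidemiologic studies. *American Journal of Epidemiology* 1981; **113**:452-463.
10. Vittinghoff E and Bauer DC. Case-only analysis of treatment-covariate interactions in clinical trials. *Biometrics* 2006; **62**:769-776.
11. Edwards AWF. The measure of association in a 2×2 table. *Journal of the Royal Statistical Society: Series A* 1963; **126**:109-114.
12. Rothenberg TJ. Identification in parametric models. *Econometrica* 1971; **39**:577-591.
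13. Cohen D, Denham G, Falk M, and Varchenko A. Critical points and resonance of hyperplane arrangements. *Canadian Journal of Mathematics* 2011; **63**:1038-1057.

# Supporting Materials

## Proofs of the Theorems

Lemma 1(1) below is the standard rank criterion [12]. The partial-fraction arguments in Lemmas 2 and 3 are related to the study of critical sets of products of linear forms [13], but use no result from it.

### Notation

A *cell* is $c=(t,y)$, with $y_c=y$ and $\varepsilon_c=2t-1$. The two cells with outcome $y$ form the *pair* $y$, whose indicator vector is $1_y$. Write $p_x=(p_{xc})\in\mathbb R^{2K}$ and $m(p)=\sum_xp_x$. Products, quotients and logarithms of arrays are entrywise.

The *signed sum* of $\delta\in\mathbb R^{2K}$ over a set $C$ of cells is $\sum_{c\in C}\varepsilon_c\delta_c$. Call $\delta$ *balanced* if its signed sum over all cells is zero. Call it *null* if, in addition, $A(\delta)=\sum_c\varepsilon_cy_c\delta_c$ is zero. A form $\sum_c\varepsilon_ca_c\delta_c$ vanishes on all null vectors exactly when $a_c$ is an affine function of $y_c$.

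Arm totals are observed and do not affect the conditional distributions, so we drop the normalization of $p$. Let $\Lambda$ be the space of all arrays under Assumption 2, and of arrays with every $p_x$ balanced under Assumption 3. Let $\mathcal P$ be its positive part. Under Assumption 3, $CE_x$ has the sign of $A(p_x)$. In that case, for a set $S$ of subgroups, $\Lambda^S$ and $\mathcal P^S$ denote the subsets on which $p_x$ is null for all $x\in S$.

For a linear space $U$ of arrays and $p\in\mathcal P^S$, put
$$H^S(p,U)=\{h\in U:\ ph\in\Lambda^S,\ m(ph)=0\},\qquad e^S(U)=\min_{p\in\mathcal P^S}\dim H^S(p,U).$$
We omit $S$ when it is empty and write $x$ for $\{x\}$. Points attaining the minimum are *regular*. They form an open set of full measure.

Off a null set, $H^S(p,U)$ has a basis that is rational in $p$. Hence a fixed linear form that vanishes on $H^S(p,U)$ for a set of $p$ of positive measure does so at every regular point. We use this fact without further mention.

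Let $\Pi$ be the orthogonal projection onto $U^\perp$, and let
$$F(p)=\{\Pi\log p,\ m(p)\}.$$
On $\mathcal P^S$, the kernel of $dF$ is $pH^S(p,U)$. The equations $ph\in\Lambda$, $m(ph)=0$ have rank $N=2K$ under Assumption 2 and $N=J+2K-1$ under Assumption 3. Thus
$$\dim U\le N+e(U).\tag{A.1}$$
Finally, $U_s$ is the tangent space of $\log\mathcal S$ at $\log s$. It has dimension $d$.

### Four lemmas

**Lemma 1.** (1) If an analytic vector function $g(p)$ is weakly identifiable, then $dg$ vanishes on $pH(p,U_s)$ for almost every $(p,s)$. Conversely, this vanishing implies local identifiability almost everywhere.

(2) Under Assumption 3, suppose that $CE$ is weakly identifiable or that there is no sign reversal. Then $e^S(U_s)\ge e(U_s)$ for all $S$ and almost every $s$.

*Proof.* (1) The observed distribution is given by $\Omega(p,s)=\{\log p+\log s,\ m(p)\}$. The kernel of $d\Omega$ projects isomorphically onto $pH(p,U_s)$. The analytic maps $\Omega$ and $(\Omega,g)$ both have maximal rank on an open set of full measure.

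If the two ranks agree, the constant rank theorem makes $g$ locally a function of $\Omega$ on that set. Otherwise, through each of its points runs a curve on which $\Omega$ is constant and $g$ has nonzero derivative.

(2) Suppose that $CE$ is weakly identifiable. Fix $s$ for which the vanishing in (1) holds at almost every $p$. Approach any $p\in\mathcal P^S$ by regular points of $\mathcal P$ at which it holds. A limit of their spaces $H$ is a subspace of $H(p,U_s)$ of dimension $e(U_s)$, on which $dCE_x(ph)=0$.

Since $\mathcal D(\mu,\mu)=0$, we have $c_1=c_0$ on the diagonal. So for $x\in S$, $dCE_x(ph)$ is a positive multiple of $A(p_xh_x)$. The limit therefore lies in $H^S(p,U_s)$.

Suppose instead that there is no sign reversal. Let $\bar e^S$ be the minimum of $\dim H^S(p,U_s)$ over $\mathcal P^S\times\mathcal S$. It equals $e^S(U_s)$ for almost every $s$. Assume that $\bar e^{S\cup x}<\bar e^S$, and take a point attaining $\bar e^{S\cup x}$. There $H^{S\cup x}$ has codimension at most one in $H^S$. Hence $\dim H^S=\bar e^S$, and some $h\in H^S$ has $A(p_xh_x)\ne0$.

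Near this point, $\Omega$ has constant rank on $\mathcal P^S\times\mathcal S$. Its fiber thus contains a curve along which $A(p_x)$ changes sign, a contradiction. So $\bar e^S$ is nondecreasing in $S$. □

In the next lemma, $E_z$ is the set of cells $c$ such that $h_{zc}\neq0$ for some regular $p$ and some $h\in H^S(p,U)$.

**Lemma 2.** Under Assumption 3, let $z\notin S$ and let $O$ be a nonempty open set of regular points of $\mathcal P^S$. Let $n_z,u\in\mathbb R^{2K}$ be analytic functions of $F(p)$ on $O$, with
$$n_{zc}=\varepsilon_cp_{zc}(u_c+v_z)\tag{A.2}$$
for a scalar function $v_z$. After shrinking $O$, one of the following holds throughout $O$.

(I) $u_c=-v_z$ and $n_{zc}=0$ for all $c\in E_z$. In this case let $W_z$ be the space of vectors supported on $E_z$.

(II) $u$ has equal entries, and so does $h_z$ for every $h\in H^S(p,U)$. In this case let $W_z=\operatorname{span}(1)$.

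In both cases $u$ is constant on $E_z$, $h_z\in W_z$ for every $h\in H^S(p,U)$, and $n_z\perp W_z$.

*Proof.* Suppose that $v_z$ has zero derivative along all fibers of $F$ in $O$. Differentiating (A.2) along $ph$ gives $h_{zc}(u_c+v_z)=0$, and (I) follows.

Otherwise, shrink $O$ so that each point lies on an arc in its fiber along which $v_z$ has nonzero derivative. Arrange also that $p_z$ has nonzero signed sum over every nonempty proper set of cells.

Along such an arc $n_z$ and $u$ are fixed. No $n_{zc}$ is zero, since that would fix $v_z$. Balance gives
$$\sum_c\frac{n_{zc}}{u_c+v}=0$$
for all $v$ in an interval. So $n_z$ sums to zero over each level set of $u$. By (A.2), the signed sum of $p_z$ over that level set is zero, and hence $u$ has only one level set.

Now $n_z$ is a nonzero multiple of $\varepsilon p_z$. It is therefore orthogonal to $1$, and $p_z$ can change along a fiber only by a scalar factor. This is (II). □

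The next lemma is the main step for outcomes with three or more values.

**Lemma 3.** Under Assumption 3, let $K\ge3$ and suppose that $e^x(U)\ge e(U)$ for every $x$. Then

(1) $\dim U\le\max(3J,\,2J+2K-2)$; and

(2) either, for almost every $p$, all $h\in H(p,U)$ have $h_x\in\operatorname{span}(1)$ for all $x$, or there are $x$ and $\zeta\in\mathcal Y$ such that, for almost every $p$, some $h\in H(p,U)$ has $p_xh_x\in1_\zeta+\operatorname{span}(p_x)$.

*Proof.* Fix $x$. Steps 1 to 4 show that one of the following holds for almost every $p\in\mathcal P$ and all $h\in H(p,U)$.

- $(A_x)$ For a fixed $\zeta_x\in\mathcal Y$, $p_xh_x\in\operatorname{span}(p_x,1_{\zeta_x})$.
- $(B_x)$ There is a fixed partition of the cells into blocks such that each $h_z$ with $z\ne x$ is supported in one fixed block. Moreover, $p_xh_x$ is a combination of vectors $1_y$ from a fixed list of pairs, each contained in a block and no two in the same block.

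Both statements pass to subspaces, so we may enlarge $U$ in proving them.

*Step 1: a relation on $\mathcal P^x$.* The map $F$ takes values in $U^\perp\times\{\text{balanced vectors}\}$. At regular points, the codimension of the image of $dF$ in this space is
$$e(U)-\dim U+N\quad\text{on }\mathcal P,\qquad e^x(U)-\dim U+N+1\quad\text{on }\mathcal P^x.\tag{A.3}$$
At one regular point of $\mathcal P$, add vectors to $U$ that raise the rank of the defining equations to $N$ without changing $H$. This leaves $e$ unchanged and cannot lower $e^x$, so
$$e(U)=\dim U-N\le e^x(U).\tag{A.4}$$
The equality in (A.4) passes to every larger space. Enlarge $U$ further, to be maximal subject to (A.4).

By (A.3) and the constant rank theorem, there is an analytic $\Psi$ with nonzero gradient such that $\Psi\circ F=0$ on an open set $O$ of regular points of $\mathcal P^x$. Write the gradient as $(n,-\varepsilon u)$ with $n\in U^\perp$. Then $n$ and $u$ are functions of $F(p)$, and
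$$\sum_{z,c}(n_{zc}/p_{zc}-\varepsilon_cu_c)\,\delta_{zc}=0\qquad\text{for all }\delta\in\Lambda^x.\tag{A.5}$$
Hence (A.2) holds for $z\neq x$, and there are scalar functions $v,\gamma$ with
$$n_{xc}=\varepsilon_cp_{xc}\ell_c,\qquad \ell_c=u_c+v+\gamma y_c.\tag{A.6}$$
Here $n\ne0$. Otherwise (A.2) would give $u$ equal entries, and the gradient would vanish on the target space.

Apply Lemma 2 to each $z\ne x$. Then shrink $O$ to a connected set on which:

- the zero pattern of $n_x$ is fixed, and no $p_z$ with $z\ne x$ is null;
- $p_x$ has nonzero signed sum over every nonempty proper set of cells;
- for each $\zeta\in\mathcal Y$, the vector $(y-\zeta)p_x$ has nonzero signed sum over every nonempty proper subset of the cells outside pair $\zeta$.

The last two conditions exclude only finitely many hyperplanes, because for $K\ge3$ none of the corresponding coefficient functions is affine in $y$.

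*Step 2: arcs along which $(v,\gamma)$ moves.* Take an analytic arc in a fiber in $O$, with initial tangent $ph$, along which $(v,\gamma)$ has nonzero derivative. The vectors $n$ and $u$ are fixed on it. By Lemma 2, the velocity of each $p_z$ with $z\ne x$ is balanced and supported in one level set of $u$. Since $m(p)$ is fixed, the signed sum $b_C$ of $p_x$ over each level set $C$ of $u$ is fixed too.

We claim that $(v,\gamma)$ moves along a straight line. Suppose not. Then no $\ell_c$ vanishes identically, so every $n_{xc}\neq0$. Let $\mathcal Y_C$ be the set of outcomes occurring in $C$. Let $n_{Cy}$ be the sum of $n_{xc}$ over the cells of $C$ with outcome $y$, which is nonzero by (A.6) and the choice of $O$. With $w=u_C+v$,
$$\sum_{y\in\mathcal Y_C}\frac{n_{Cy}}{w+\gamma y}=b_C.$$
If $u$ has one level set, then $b_C=0$. In that case $w/\gamma$ is a root of a fixed nonzero rational function, and the arc is straight after all.

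Otherwise every $b_C\ne0$, and the arc lies on the zero set of each polynomial
$$P_C=b_C\prod_{y\in\mathcal Y_C}(w+\gamma y)-\sum_{y\in\mathcal Y_C}n_{Cy}\prod_{y'\in\mathcal Y_C\setminus\{y\}}(w+\gamma y').$$
This is a difference of two coprime forms in $(w,\gamma)$ of consecutive degrees. It is irreducible, because in any factorization one factor is homogeneous and so divides both forms.

Irreducible plane curves with infinitely many common points coincide, so the $P_C$ are proportional as polynomials in $(v,\gamma)$. Their leading forms show that all $\mathcal Y_C$ are equal, and hence equal to $\mathcal Y$. At $\gamma=0$, $P_C$ has degree $K$ in $v$ and has the root $-u_C$ with multiplicity at least $K-1$. Two level sets would give $2(K-1)\le K$, which is false. This proves the claim.

Thus $\ell_c=\ell_c^0+\tau g(y_c)$, where $g$ is a nonzero affine function and $\tau$ ranges over an interval around 0. Let $G=\{c:g(y_c)\ne0\}$. For $c\in G$, $\ell_c$ varies, so $n_{xc}\ne0$ and $r_c=\ell^0_c/g(y_c)\neq0$.

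- If $G$ contains all cells, balance gives $\sum_c\{n_{xc}/g(y_c)\}/(r_c+\tau)=0$. Taking residues, $p_x$ has zero signed sum over each level set of $r$.
- Otherwise $g$ is a multiple of $y-\zeta$ for some $\zeta\in\mathcal Y$. Since $p_x$ is null, $\sum_{c\in G}n_{xc}/(r_c+\tau)=0$. Taking residues, $(y-\zeta)p_x$ has zero signed sum over each level set of $r$ in $G$.

In either case $r$ is constant on $G$, by the choice of $O$. By (A.6), $h_x$ is then a nonzero constant on $G$. Also $\sum_{c\in G}n_{xc}=r\sum_c\varepsilon_cg(y_c)p_{xc}=0$. For $c\notin G$, $\ell_c$ is fixed, so $h_{xc}=0$ or $n_{xc}=0$.

*Step 3: a fixed space containing $H^x$.* We define $W_x$ so that $h_x\in W_x$ and $n_x\perp W_x$ for all $p\in O$ and $h\in H^x(p,U)$.

*Case (a): $(v,\gamma)$ has zero derivative along all fibers in $O$.* Differentiating (A.6) shows that $\ell$ and $n_x$ vanish on $E_x$. Let $W_x$ be the space of vectors supported on $E_x$.

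*Case (b): otherwise.* Shrink $O$ so that, at each point, Step 2 applies to a dense set of $h\in H^x(p,U)$. For each such $h$, the vector $h_x$ lies in one of the following finitely many spaces, and that space is orthogonal to $n_x$:

- $\operatorname{span}(1)$;
- for some $\zeta\in\mathcal Y$, the vectors that are constant outside pair $\zeta$ and vanish at those cells of the pair where $n_x$ is nonzero.

A vector space is not a finite union of proper subspaces, so one choice works for all of $H^x(p,U)$. Some choice works on a set of $p$ of positive measure, and hence on all of $O$. Call it $W_x$.

In both cases put $W=\bigoplus_zW_z$. On $O$ we have $H^x(p,U)\subset W$ and $0\ne n\in(U+W)^\perp$. By (A.5) and (A.3), the space $U+W$ satisfies (A.4). Maximality gives $W\subset U$.

*Step 4: passing from $\mathcal P^x$ to $\mathcal P$.* Let $p\in O$, and form $p'$ by replacing $p_x$ with any positive balanced vector. We claim that
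$$\dim H(p',W)=\dim H(p,W).\tag{A.7}$$
In Case (a) this is clear, since $p_xW_x$ does not depend on $p_x$.

In Case (b), the balanced vectors in $p_xW_x$ form the space $\operatorname{span}(Lp_x)+V_0$, in one of two ways.

- $L$ is the identity, and $V_0$ is $\{0\}$ or $\operatorname{span}(1_\zeta)$.
- Exactly one cell $c'$ of pair $\zeta$ has $n_{xc'}\neq0$. Then $Lp_x=p_x-p_{xc'}1_\zeta$ and $V_0=\{0\}$.

The vectors in $W_x$ cannot be forced to vanish on both cells of the pair, since the nonzero vector $p_xh_x$ of Step 2 is balanced.

Let $V$ be the sum of $V_0$ and the balanced parts of $p_zW_z$ for $z\neq x$. The dimension of $H(p,W)$ depends on $p_x$ only through whether $Lp_x\in V$. This inclusion holds on $O$, because the vector $h_x$ of Step 2 is nonzero on at least two pairs. By linearity it holds for all null $p_x$. We extend it to all balanced $p_x$.

If some $z$ is of type (II), then $u$ has equal entries, so $L$ is the identity by (A.6). The space $V$ contains all null vectors and the vector $p_z$, which is not null. It therefore contains all balanced vectors.

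If every $z\ne x$ is of type (I), then $V$ consists of the vectors with zero signed sum over each block $C$ of some partition of the cells. The signed sum of $Lp_x$ over $C$ vanishes for all null $p_x$. So the indicator of $C$ agrees with an affine function of $y$, except possibly at $c'$ when $L$ is not the identity. Since $K\ge3$, that function is constant. For any balanced $p_x$, the vector $Lp_x$ is balanced, and it vanishes at $c'$ when $L$ is not the identity. Its signed sum over $C$ is thus zero. This proves (A.7).

Consequently $\dim H(p',W)\ge e^x(U)\ge e(U)$. The points $p'$ fill an open subset of $\mathcal P$, and $W\subset U$. Hence $H(p,U)\subset W$ at all regular points of $\mathcal P$.

This gives $(A_x)$ in Case (b), and in Case (a) when $E_x$ lies within one pair. It remains to treat Case (a) when $E_x$ contains cells with different outcomes.

Suppose that $\gamma=0$ throughout $O$. Then (A.5) holds for all $\delta\in\Lambda$. It continues to hold, with the same $n$ and $u$, after we add to $p_x$ a small balanced vector supported on $E_x$. Some such vector is not null. So $dF$ fails to be surjective on an open subset of $\mathcal P$, contrary to (A.3) and (A.4).

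We may therefore choose a point of $O$ with $\gamma\ne0$, and take the level sets of $u$ there as blocks. Since $\ell=0$ on $E_x$, two cells of $E_x$ share a block exactly when they have the same outcome. In particular, $u$ has unequal entries, so every $z\neq x$ is of type (I) and $W_z$ is supported in one block. For $h\in H(p,W)$, the vector $p_xh_x$ then has zero signed sum over every block. This gives $(B_x)$.

*Step 5: combining the subgroups.* Return to the original $U$. Suppose first that $(A_x)$ holds for every $x$. Then (2) is immediate. For almost every $p$, the vectors $p_1,\dots,p_J,1_{\zeta_1}$ span a space of dimension $\min(J+1,2K-1)$. Hence
$$e(U)\le2J-\min(J+1,\,2K-1),$$
and (A.1) gives (1).

Suppose next that $(A_x)$ fails for some $x$. Then $(B_x)$ holds with at least two pairs, so each $h_z$ with $z\ne x$ vanishes on a whole pair. For almost every $p_z$, a vector $\alpha p_z+\beta1_\zeta$ can vanish on a pair only if $\alpha=0$. Thus $p_zh_z=\sum_y\beta_{zy}1_y$ for every subgroup $z$.

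Form the bipartite graph that joins $z$ to $y$ when $\beta_{zy}$ is not identically zero. A subgroup $z$ of degree at least two satisfies $(B_z)$. Its neighbors lie in different blocks, whereas every other subgroup has all its neighbors in one block. So no cycle passes through $z$, and the graph is a forest.

Each nonisolated $y$ imposes the equation $\sum_z\beta_{zy}=0$. Thus $e(U)$ is at most the number of edges minus the number of nonisolated $y$, which is at most $J-1$. Then (A.1) gives (1). The same equations show that no $y$ has degree one. Some subgroup is therefore a leaf, and it satisfies the second alternative in (2). □

**Lemma 4.** Under Assumption 2, suppose that $CE$ is weakly identifiable or that there is no sign reversal. For almost every $(p,s)$ and all $h\in H(p,U_s)$:

(1) if $K\ge3$, then $h_{txy}$ does not depend on $y$;

(2) if $K=2$, then $h_{1x1}-h_{1x0}=h_{0x1}-h_{0x0}$. Both sides are zero if $CE$ is weakly identifiable and $\mathcal D$ is not exceptional.

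*Proof.* Take a point at which $d\Omega$ has maximal rank, and fix $h\in H(p,U_s)$. Replacing every $p_{zc}$ by $a_cp_{zc}$, with $a_c>0$, leaves $H$ unchanged. In this way $p_x$ can be made any positive vector while $h$ stays fixed and the rank stays maximal.

The derivative of $\mu_{tx}$ along $ph$ is $\Gamma_t=\operatorname{cov}(Y,h_{txY}\mid T=t,X=x)$. If $CE$ is weakly identifiable, Lemma 1 and continuity give $c_1\Gamma_1=c_0\Gamma_0$ for every $p_x$. If there is no sign reversal, the fiber cannot cross $\{\mu_{1x}=\mu_{0x}\}$ transversally. Under either hypothesis, $\Gamma_1=\Gamma_0$ whenever $\mu_{1x}=\mu_{0x}$.

(1) It follows that $\Gamma_t$ depends on the outcome distribution in arm $t$ only through its mean $\mu$. So $(y-\mu)h_{txy}$ is affine in $y$ for every $\mu\in(0,1)$. Then both $h_{txy}$ and $yh_{txy}$ are affine on at least three points, which forces $h_{txy}$ to be constant in $y$.

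(2) Here $\Gamma_t=\mu_{tx}(1-\mu_{tx})(h_{tx1}-h_{tx0})$, which gives the equality. If the common value is nonzero and $CE$ is weakly identifiable, then $c_1\mu_1(1-\mu_1)=c_0\mu_0(1-\mu_0)$ everywhere. So $d\mathcal D$ is a positive multiple of $d\mathcal D_{1/2}$.

To conclude, write $\mathcal D_\lambda=g_\lambda(\mu_1)-g_\lambda(\mu_0)$ with $g_\lambda$ increasing. In the coordinates $g_\lambda(\mu_t)$, its level sets are intervals of lines and hence connected. Therefore, for any $\lambda$, if $d\mathcal D$ is everywhere a positive multiple of $d\mathcal D_\lambda$, then $\mathcal D$ is an increasing function of $\mathcal D_\lambda$. □

### Proof of Theorem 1

(1) By Lemma 1, it suffices to show that $h_{txy}$ does not depend on $y$, for almost every $(p,s)$ and all $h\in H(p,U_s)$. Under Assumption 2 this is Lemma 4. Under Assumption 3, fix $U=U_s$ for which the conclusions of Lemma 1 hold.

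*The case $K\ge3$.* Consider the second alternative of Lemma 3(2). Scaling $p_x$ does not change $CE_x$, so $CE_x$ has zero derivative in the direction $1_\zeta$. This means that
$$c_1(\zeta-\mu_1)=c_0(\zeta-\mu_0)\quad\text{on }(0,1)^2.$$
If $0<\zeta<1$, taking $\mu_1=\zeta\ne\mu_0$ gives a contradiction. If $\zeta\in\{0,1\}$, then $d\mathcal D$ is a positive multiple of $d\mathcal D_{1-\zeta}$, and $\mathcal D$ is exceptional. So the first alternative holds.

*The case $K=2$.* Fix $x$. On a small open set $O$ of regular points, $CE_x=\Psi\circ F$ with $\Psi$ analytic. Write its gradient as $(n,-\varepsilon u)$ with $n\in U^\perp$, so that
$$dCE_x(\delta)=\sum_{z,c}(n_{zc}/p_{zc}-\varepsilon_cu_c)\,\delta_{zc}\qquad\text{for }\delta\in\Lambda.$$
Then (A.2) holds for each $z\ne x$, and we apply Lemma 2. For any $p,p'\in O$ and $h\in H(p',U)$, we have $n(p)\perp h$ and $n_z(p)\perp h_z$ for $z\neq x$. Hence $n_x(p)\perp h_x$.

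Suppose for now that $u$ has a single value $u^*$ on $E_x$. Fix $p\in O$ and put $\nu_c=n_{xc}-\varepsilon_cp_{xc}(u_c-u^*)$. At this $p$, $dCE_x(\delta)=\sum_c\nu_c\delta_{xc}/p_{xc}$ on $\Lambda$. So $\nu\ne0$, and $\sum_c\nu_c=0$ by scale invariance. Also $\nu=n_x$ on $E_x$, so $\nu\perp h_x$ for all $p'\in O$ and $h\in H(p',U)$. The function
$$R(\mu_1,\mu_0)=\sum_t\{\nu_{t1}\log\mu_t+\nu_{t0}\log(1-\mu_t)\},$$
evaluated at $(\mu_{1x},\mu_{0x})$, therefore has zero derivative along all fibers in $O$.

Assume that some $h_x$ has unequal entries, on a set of $p'$ of positive measure. There $d\mathcal D$ and $dR$ annihilate the same nonzero vector. By analyticity,
$$c_1R_0(\mu_0)+c_0R_1(\mu_1)=0\quad\text{on }(0,1)^2,\qquad R_t(\mu)=\frac{\nu_{t1}}{\mu}-\frac{\nu_{t0}}{1-\mu}.$$
The diagonal gives $R_0=-R_1$, so $c_1R_1(\mu_0)=c_0R_1(\mu_1)$. Since $\nu\neq0$, the function $R_1$ has no zero. It is thus a multiple of $\lambda/\mu+(1-\lambda)/(1-\mu)$ for some $\lambda\in[0,1]$. This makes $\mathcal D$ exceptional, a contradiction. Hence $h_x\in\operatorname{span}(1)$, and $E_x$ is empty or contains all four cells.

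It remains to justify the supposition on $u$. If every $E_z$ is empty, there is nothing to prove. Otherwise, join two subgroups when their sets $E_z$ intersect. Since $m(ph)=0$, each cell of any $E_x$ belongs to some other $E_z$.

Choose $x$ to be a leaf of a spanning tree of a nontrivial component. The rest of that component is connected, and $u$ is constant on each $E_z$ with $z\neq x$. So $u$ is constant on $E_x$, and the argument above shows that $E_x$ contains all cells. For any other subgroup $x'$, Lemma 2 with $z=x$ now shows that the vector $u$ belonging to $CE_{x'}$ has equal entries. The argument therefore applies to every subgroup.

(2) The next proof gives a model that identifies $CE$ and has the dimension in the last row of Table 1. That dimension exceeds the bound (A.8) below. □

### Proof of Theorems 2 and 3

*Upper bounds.* If $p$ is weakly identifiable, then $e(U_s)=0$ for almost every $s$, and (A.1) gives the first row.

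Suppose that the subgroup outcome distributions are weakly identifiable. By Lemma 1, for almost every $(p,s)$, each $h\in H(p,U_s)$ has the form $h_{txy}=b_{tx}$.

Under Assumption 2, $m(ph)=0$ imposes $\min(J,K)$ independent equations on the $J$ unknowns of each arm. Under Assumption 3, balance gives $b_{1x}=b_{0x}=b_x$, and $\sum_xb_xp_x=0$ imposes $\min(J,2K-1)$ independent equations. By (A.1),
$$d\le\max(2J,2K)\ \text{ under Assumption 2},\qquad d\le\max(2J,\,J+2K-1)\ \text{ under Assumption 3}.\tag{A.8}$$
With Theorem 1(1), this gives the second row.

For the third row and Theorem 3, suppose that $CE$ is weakly identifiable or that there is no sign reversal.

*Assumption 2, $K\ge3$.* Lemma 4 and the count above give (A.8).

*Assumption 2, $K=2$.* Lemma 4 places $H$ in a fixed space of dimension $3J$. A linear relation on this space among the four equations $m(ph)=0$, with coefficient vector $u$, would make every $up_x$ a multiple of $(1,-1,-1,1)$. If $p_1$ and $p_2$ are not proportional, this forces $u=0$. So $e(U_s)\le3J-4$, and $d\le3J$.

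*Assumption 3, $K\ge3$.* Lemmas 1(2) and 3(1) give the bound.

*Assumption 3, $K=2$.* The bound is $3J$, so assume $d\ge3J+1$. Fix $s$ as in Lemma 1(2), and let $S$ contain all subgroups except $x$. By (A.1), the rank of $F$ on $\mathcal P^S$ is at most
$$3J-(J-1)-e(U_s)\le3J+4-d\le3.\tag{A.9}$$
The component $m$ alone has rank 3, so $dF$ and $m$ have the same kernel on $\Lambda^S$.

Take $\delta_x=1_y$, $\delta_z=-1_y$ for one $z\ne x$, and all other components zero. Then $\delta$ is in this kernel, so $\delta/p\in U_s$ for every $p\in\mathcal P^S$. We can vary $p_{txy}$ while compensating only in $p_{tx,1-y}$, and this changes just one entry of $\delta/p$. Hence $U_s$ contains the unit vector of $(t,x,y)$.

As $t,x,y$ are arbitrary, $d=4J$. Then (A.9) bounds the rank by $4-J<3$, a contradiction.

*Attainment.* As shown in [2], $M_1$ identifies $p_{txy}=q_{txy}p_{t+y}/q_{t+y}$, and $M_2$ identifies $P\{Y(t)=y\mid X=x\}=q_{txy}/q_{tx+}$.

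Under $M_6$ and Assumption 3, the control arm identifies $p_{0xy}$ and hence $p_{1x+}$. The table $r_{xy}=p_{1xy}-q_{1xy}=q_{1xy}e^{-\alpha_y-\beta_x}$ then has known row and column sums. For two solutions $r$ and $r'$, the array $\log r-\log r'$ is additive in $x$ and $y$, so
$$\sum_{x,y}(r_{xy}-r'_{xy})(\log r_{xy}-\log r'_{xy})=0.$$
Every term is nonnegative. Thus $r=r'$, and $p$ is identifiable.

Under $M_7(\lambda)$ and Assumption 3,
$$\mathcal D_\lambda(\mu_{1x},\mu_{0x})=\lambda\log\frac{q_{1x1}}{q_{0x1}}-(1-\lambda)\log\frac{q_{1x0}}{q_{0x0}}.$$
For $\lambda=1/2$ the totals $p_{tx+}$ cancel, and Assumption 2 suffices.

Finally, under Assumption 3,
$$\frac{\mu_{1x}-\zeta}{\mu_{0x}-\zeta}=\frac{\sum_{y\ne\zeta}(y-\zeta)p_{1xy}}{\sum_{y\ne\zeta}(y-\zeta)p_{0xy}}.$$
Under $M_8(\zeta)$ we may replace $p$ by $q$ in this ratio. Under $M_9(\zeta)$, each $p_{txy}$ with $y\neq\zeta$ is identified as under $M_1$. Both mechanisms thus identify $\mathcal D_{1-\zeta}$ in every subgroup.

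These models attain every entry of Table 1. A model that identifies $CE$ also identifies its signs, so they attain the bounds of Theorem 3 as well. □

### Proof of Corollary 1

By Theorem 1(1), for almost every $(p,s)$, the space $H(p,U_s)$ is contained in
$$\{h:\ h_{txy}=b_{tx},\ m(ph)=0\},$$
which has dimension $2J-2K$. By (A.1) the two spaces are equal.

Suppose that a form $\sum_{t,x}a_{tx}b_{tx}$ vanishes on this space for almost every $p$. Then $(a_{tx})_x$ lies in the column space of almost every positive $J\times K$ matrix. Since $J>K$, it is zero.

Hence, for almost every $s$, $U_s$ contains all arrays $b_{tx}$, and by dimension it consists of them. By continuity this holds for every $s$. Since $\mathcal S$ is connected, $\log\mathcal S$ lies in one translate of this space. □
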